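\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}

\title{The Exact Cost of the Horizon in Learning Dynamic Treatment Regimens under Stagewise Risk Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-free methods for dynamic treatment regimens (DTRs) generally need a sample size that is exponential in the number of stages $T$. We determine how much of this cost remains when some treatment effects are known to be acute, or delayed only in specified ways. For an arbitrary pattern of such restrictions we define an integer $\kappa$, a weighted count of certain sets of stages. In a trial with $n$ patients and equal randomization, the minimax mean squared error for a risk of a regimen lies between $\kappa/(\sqrt n+\sqrt\kappa)^2$ and $\kappa/(n+\kappa)$, for all $n$, all $T$ and any number of treatments. The same count gives the minimax rate for learning under stagewise risk constraints, up to a logarithm. The upper bounds come from a new weight that replaces the product of inverse probabilities. With two treatments, acute effects and rules tailored to the latest response, $\kappa$ is $T+1$ instead of $2^T$. This needs no Markov, mixing or parametric assumption, and $T$ can further be replaced by the number of treatment switches. An acute risk alone only lowers $\kappa$ to $2^{T-1}+1$. Under any fixed unequal allocation, the linear law becomes $T^{\Theta(\log(1/\epsilon))}$ patients for accuracy $\epsilon$.
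\end{abstract}

\noindent\textbf{Keywords:} Dynamic treatment regimens, Benefit-risk tradeoff, Acute and delayed effects, Curse of horizon, Minimax optimality.

\section{Introduction}

A dynamic treatment regimen (DTR) chooses each treatment according to how the patient has responded so far \citep{murphy2003}. Data from a sequentially randomized trial allow regimens to be compared without a model for the disease. Outcome weighted learning \citep{zhao2015} and its successors do this by weighting each patient with a product of inverse probabilities. With two equally likely treatments and $T$ stages, the weight has second moment $2^T$. This is a serious obstacle for chronic diseases, where treatment is reviewed many times.

Chronic care also requires control of adverse events. \citet{wang2018} maximized benefit under a risk constraint for a single decision. \citet{liu2024} imposed one constraint per stage and assumed that risks are \emph{acute}, meaning that the risk at a stage is affected only by the treatment at that stage. They argued that the error in risk control is then free of $T$, although their bound for the value is exponential in $T$. They named long horizons and delayed risks as the two limitations of their method. This raises a basic question. If we know which treatments can affect which measurements, and know nothing else, how many patients are needed to learn a good regimen that respects the constraints?

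Work on off-policy evaluation does not settle this question. Without restrictions, the difficulty is exponential in the horizon \citep{kallus2020}. Polynomial guarantees have been obtained from a Markov state \citep{kallus2020}, from mixing of a hidden state \citep{hu2023}, or from coverage conditions on beliefs and future observations \citep{zhang2024}. Offline methods for constrained problems, such as \citet{le2019} and \citet{hong2024}, assume a Markov model. These conditions restrict the dependence among a patient's measurements over time. Acuteness places no restriction on that dependence. The closest earlier idea is that of \citet{liushahn2021}, who showed that the absence of a direct effect yields mean-zero terms that make regimen estimators more efficient. To our knowledge, the minimax dependence on the horizon under such restrictions was not known.

We make two contributions. The first is an answer for every pattern of acute and delayed effects. We call a set of stages \emph{rooted} if each of its treatments can affect either the outcome or the decision at another stage in the set. With two treatments, the minimax variance is exactly the number of rooted sets; with more treatments it is a weighted count (Theorem~\ref{thm:exact}). This number also governs learning under stagewise constraints (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The second contribution concerns two-treatment regimens that react to the latest acute response. Such a regimen can carry the effect of its first decision through all $T$ stages without decay. Even so, its cost is linear in $T$, and in fact linear in the number of treatment switches (Theorem~\ref{thm:switch}). Equal randomization is essential for this (Theorem~\ref{thm:unequal}).

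Several tools have precedents. Keeping selected terms of an expanded importance weight underlies estimators for additive slate rewards \citep{swaminathan2017} and low-order interference \citep{cortez2023}. Those estimators keep terms of low degree, whereas ours has terms of every degree. For a regimen that switches at most once, the weight in Theorem~\ref{thm:switch} is based on the same alternating sign as the unbiased estimator for lossy population recovery \citep{dvir2012,polyanskiy2017}. The analytic extrapolation in Theorem~\ref{thm:unequal} is also inspired by that literature \citep{moitra2013}.

Section~2 gives the model and the method. Section~3 states the general theorems, and Section~4 treats regimens tailored to the latest response. Section~5 discusses limitations. All proofs are in Appendix~A.

\section{Method}

\subsection{Stagewise risk constraints with acute and delayed effects}

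At stage $t=1,\dots,T$, a patient receives a treatment $A_t$ from a set $\mathcal A$ of size $K\ge2$, and then has a reward $Y_t$ and a risk $R_t$. We scale these so that $|R_t|\le1$ and $|Y_t|\le M_t$, with constants satisfying $\sum_tM_t\le1$. Let $H_t$ be the history before $A_t$. The \emph{tailoring variable} $Z_t$ is the part of $H_t$ that the rule at stage $t$ may use. A regimen $\D=(\D_1,\dots,\D_T)$ recommends $\D_t(Z_t)$.

For a treatment sequence $a\in\mathcal A^T$, write $Z_t(a)$, $Y_t(a)$ and $R_t(a)$ for the potential outcomes. Let $\omega$ be the collection of all of them. We use $O$ for any one of the rewards or risks.

\begin{assumption}[Equal randomization]\label{as:rand}
The $n$ patients are independent and identically distributed. Each observed variable equals its potential outcome at $(A_1,\dots,A_T)$. The treatments are independent, uniform on $\mathcal A$, and independent of $\omega$.
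\end{assumption}

\begin{assumption}[Known pattern of effects]\label{as:excl}
There are known sets $\pa(t)\subseteq\{1,\dots,t-1\}$ such that $Z_t(a)$ depends on $a$ only through $(a_i)_{i\in\pa(t)}$. For each outcome $O$ at stage $t$, there is a known nonempty set $\pa(O)\subseteq\{1,\dots,t\}$ such that $O(a)$ depends on $a$ only through $(a_i)_{i\in\pa(O)}$.
\end{assumption}

Assumption~\ref{as:excl} always holds with the largest possible sets. The acute risk assumption of \citet{liu2024} is the case $\pa(R_t)=\{t\}$. Baseline covariates, and the whole past of any covariate unaffected by treatment, can be put in $Z_t$ without enlarging $\pa(t)$. The law of $\omega$ is otherwise arbitrary.

Under $\D$, a patient would receive the sequence $a^\D$ defined recursively by $a_t^\D=\D_t(Z_t(a^\D))$. The value and the stagewise risks are
\[
\V(\D)=E\sum_{t=1}^TY_t(a^\D),\qquad r_t(\D)=E\,R_t(a^\D).
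\]
Let $\Pi$ be a countable class of regimens. A \emph{mixture} $\mu$ draws one of finitely many members of $\Pi$ at baseline, and all functionals and their estimators are extended to mixtures linearly. Given limits $\tau_1,\dots,\tau_T$, the target is
\begin{equation}\label{eq:target}
\V^*=\sup\{\V(\mu):\ r_t(\mu)\le\tau_t\text{ for }t=1,\dots,T\}.
\end{equation}

\begin{remark}\label{rem:counter}
Equation (1) of \citet{liu2024} identifies an acute risk by the single-stage formula $E[R_t\I\{A_t=\D_t(Z_t)\}/p(A_t\mid H_t)]$. This is correct when earlier treatments do not affect $Z_t$, but it fails in general. Take $\mathcal A=\{-1,1\}$, $\D_1\equiv1$, $Z_2=A_1$, $\D_2(z)=z$ and $R_2(a)=a_2$. The risk is acute and $r_2(\D)=1$, while the formula gives $E[A_1]=0$. The first treatment reaches the second risk through the second decision. Our weight accounts for such routes.
\end{remark}

\subsection{Rooted weights and Fisher consistency}

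Define the agreement scores
\[
S_t=K\,\I\{A_t=\D_t(Z_t)\}-1 .
\]
The usual inverse probability weight is $\prod_t(1+S_t)=\sum_I\prod_{i\in I}S_i$, where $I$ ranges over all sets of stages. We keep only part of this sum. A set $I$ is \emph{rooted} for the outcome $O$ if
\[
I\subseteq\pa(O)\cup\bigcup_{j\in I}\pa(j).
\]
In particular, the empty set is rooted. The \emph{rooted weight} and the \emph{rooted count} are
\begin{equation}\label{eq:weight}
W_O(\D)=\sum_{I\text{ rooted}}\ \prod_{i\in I}S_i,\qquad
\kappa(O)=\sum_{I\text{ rooted}}(K-1)^{|I|}.
\end{equation}

\begin{theorem}\label{thm:id}
Under Assumptions~\ref{as:rand} and~\ref{as:excl}, every regimen $\D$ and outcome $O$ satisfy
\[
E[O\,W_O(\D)\mid\omega]=O(a^\D),\qquad E[W_O(\D)^2\mid\omega]=\kappa(O),\qquad |W_O(\D)|\le\kappa(O).
\]
\end{theorem}

The weighted population problem therefore has the same objective and the same constraints as \eqref{eq:target}. In this sense the method is Fisher consistent for every class $\Pi$, with acute or delayed risks.

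An important case is the \emph{one-step pattern}, in which $\pa(1)=\emptyset$, $\pa(t)=\{t-1\}$ for $t\ge2$, and $\pa(Y_t)=\pa(R_t)=\{t\}$. A rule may then use the last treatment, the acute responses to it, and all covariates unaffected by treatment. The nonempty rooted sets for an outcome at stage $t$ are the intervals $\{i,\dots,t\}$. Its weight $W_t$ thus satisfies
\begin{equation}\label{eq:rec}
W_0=1,\qquad W_t=1+S_tW_{t-1}.
\end{equation}
Inverse probability weighting uses $W_t=W_{t-1}+S_tW_{t-1}$ instead. For $K=2$, this one change lowers the second moment from $2^t$ to $t+1$. Table~\ref{tab} lists other patterns.

\begin{table}[t]
\centering\small
\caption{Rooted counts for an outcome at stage $T>m$ with two treatments. The sets $\pa(t)$ are intersected with $\{1,\dots,t-1\}$. The Fibonacci numbers start with $F_1=F_2=1$. The last column takes $m=2$.}\label{tab}
\medskip
\begin{tabular}{llllr}
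\hline
Pattern & $\pa(t)$ & $\pa(O)$ & $\kappa(O)$ & $T=30$\\
\hline
Unaffected tailoring & $\emptyset$ & $\{T\}$ & $2$ & 2\\
One-step & $\{t-1\}$ & $\{T\}$ & $T+1$ & 31\\
Delayed outcome & $\{t-1\}$ & $\{T-m,\dots,T\}$ & $2^m(T-m+1)$ & 116\\
Lasting early effects & $\{1,\dots,m,t-1\}$ & $\{1,\dots,m,T\}$ & $2^m(T-m+1)$ & 116\\
Two-step & $\{t-2,t-1\}$ & $\{T\}$ & $F_{T+2}$ & $2.2\times10^6$\\
Acute outcome only & $\{1,\dots,t-1\}$ & $\{T\}$ & $2^{T-1}+1$ & $5.4\times10^8$\\
Unrestricted outcome & any & $\{1,\dots,T\}$ & $2^T$ & $1.1\times10^9$\\
\hline
\end{tabular}
\end{table}

\subsection{Estimating the regimen from trial data}

Let $\kappa_Y=\max_t\kappa(Y_t)$ and $\kappa_R=\max_t\kappa(R_t)$. Let $\mathcal N$ be the largest number of distinct arrays $(\D_t(z_{it}))_{i\le n,\,t\le T}$ that $\Pi$ produces on any data set. For a finite class, $\mathcal N\le|\Pi|$. If $K=2$ and all stages share one rule from a class of VC dimension $v$, Sauer's lemma gives $\log\mathcal N\le v\log(nT+1)$. For $\alpha\in(0,1)$, put
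\[
\Lambda=\log\frac{2(T+1)\mathcal N}{\alpha},\qquad
\epsilon_Y=15\sqrt{\frac{\kappa_Y\Lambda}{n}},\qquad
\epsilon_R=15\sqrt{\frac{\kappa_R\Lambda}{n}} .
\]
Write $\Pn$ for the sample average.

\medskip
\noindent\textbf{Algorithm 1 (Rooted weighted learning).}
\begin{enumerate}
\item For $\D\in\Pi$, set $\widehat\V(\D)=\Pn\sum_tY_tW_{Y_t}(\D)$ and $\widehat r_t(\D)=\Pn R_tW_{R_t}(\D)$.
\item Among mixtures with $\widehat r_t(\mu)\le\tau_t-\epsilon_R$ for all $t$, return a mixture $\widehat\mu$ whose estimated value is within $\epsilon_Y$ of the supremum.
\end{enumerate}

A rooted set remains rooted when its smallest element is removed. The rooted sets can therefore be listed, and each weight computed, in time $\kappa(O)$ times a polynomial in $T$. For finite $\Pi$, the second step is a linear program.

\section{Theoretical Properties}

We first consider the estimation of one mean $\psi=E\,O(a^\D)$, where $O\in[-1,1]$ is measured at stage $T$. Define the minimax mean squared error
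\[
\mathcal M_n(\D)=\inf_{\widehat\psi}\ \sup_P\ E(\widehat\psi-\psi)^2 .
\]
The infimum is over all estimators, and the supremum is over all laws of $\omega$ that satisfy Assumption~\ref{as:excl}. Call $\D$ \emph{responsive} if each rule $\D_t$ maps onto $\mathcal A$.

\begin{theorem}\label{thm:exact}
Fix any $n$, $T$, $K$ and any pattern of effects, and write $\kappa=\kappa(O)$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:rand}, every responsive regimen satisfies
\[
\frac{\kappa}{(\sqrt n+\sqrt\kappa)^2}\ \le\ \mathcal M_n(\D)\ \le\ \frac{\kappa}{n+\kappa}.
\]
The estimator $\frac{n}{n+\kappa}\Pn[O\,W_O(\D)]$ achieves the upper bound for every regimen.
\item[(b)] Suppose instead that treatments are sequentially randomized with any probabilities $p_t(a\mid H_t)$. For every responsive regimen, the lower bound holds for some regimen obtained from it by permuting the recommended treatments at each stage.
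\end{enumerate}
\end{theorem}

The two bounds in (a) never differ by more than a factor of two. Their ratio tends to one as $n/\kappa\to\infty$, so $\kappa$ is the exact minimax variance. A sample size of order $\kappa$ is necessary even for a small constant error. By (b), no other randomization scheme improves on this variance for all regimens at once.

Table~\ref{tab} can now be read as a table of sample sizes. Acuteness of the risk alone saves only a factor of about two. Acuteness of the tailoring variables as well can remove the exponential cost entirely. The boundary is narrow: the one-step pattern costs $T+1$ with two treatments and $2^{T+1}-1$ with three.

We next turn to learning. The first result controls the true risks at all stages simultaneously.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:rand} and~\ref{as:excl} hold. Suppose some mixture $\mu_0$ has $r_t(\mu_0)\le\tau_t-\gamma$ for all $t$, where $2\epsilon_R\le\gamma\le1$. With probability at least $1-\alpha$, Algorithm~1 returns a mixture such that
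\[
r_t(\widehat\mu)\le\tau_t\quad\text{for all }t,\qquad
\V^*-\V(\widehat\mu)\le45\sqrt{\frac{\kappa_Y\Lambda}{n}}+\frac{60}{\gamma}\sqrt{\frac{\kappa_R\Lambda}{n}} .
\]
\end{theorem}

The algorithm does not need to know $\mu_0$ or the margin $\gamma$. Its risk guarantee does not involve $\kappa_Y$, so it also applies when rewards have arbitrary delayed effects.

For the lower bound, we let a procedure return any randomized, history-dependent regimen $\widehat\pi$, even one outside $\Pi$. We also let it violate the constraints, and charge the loss
\[
L(\widehat\pi)=\{\V^*-\V(\widehat\pi)\}_++\gamma^{-1}\max_t\{r_t(\widehat\pi)-\tau_t\}_+ .
\]

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{as:rand} hold, and fix a pattern with $\pa(R_t)\subseteq\pa(Y_t)$ for all $t$. Let $n,d\ge1$ be integers and $0<\gamma\le1/12$. There are tailoring spaces, limits $\tau_t$ and a class of $2^d+1$ regimens such that every procedure satisfies
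\[
\sup_PE\,L(\widehat\pi)\ \ge\ \frac1{400}\min\left\{1,\ \sqrt{\frac{\kappa_Yd}{n}}+\frac1\gamma\sqrt{\frac{\kappa_Rd}{n}}\right\}.
\]
The supremum is over laws that satisfy Assumption~\ref{as:excl} and the scaling in Section~2.1, and that have a mixture with margin $\gamma$.
\end{theorem}

For this class, Theorem~\ref{thm:upper} has $\Lambda=O\{d+\log(T/\alpha)\}$. Its dependence on the pattern, the sample size, the size of the class and the margin is therefore optimal, apart from the additive logarithm.

\begin{remark}
The identity $E[W_O^2\mid\omega]=\kappa(O)$ does not use Assumption~\ref{as:excl}. If a fraction $\eta$ of patients violate the assumed pattern in an arbitrary way, the Cauchy--Schwarz inequality bounds the bias of $\Pn[O\,W_O]$ by $\eta\{1+\sqrt{\kappa(O)}\}$.
\end{remark}

\section{Regimens Tailored to the Latest Response}

In this section $\mathcal A=\{-1,1\}$ and the one-step pattern holds. A practical regimen may review treatment often but change it rarely. Let
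\[
N_t=\#\{i<t:\ a^\D_{i+1}\ne a^\D_i\}
\]
be the number of switches that the patient would have under $\D$ up to stage $t$. This number is not observed. Define the observable sequence
\begin{equation}\label{eq:reflect}
Q_1=\D_1(Z_1),\qquad
Q_{t+1}=\begin{cases}Q_t,&\text{if }\D_{t+1}(Z_{t+1})=A_t,\\ -Q_t-2A_t,&\text{otherwise,}\end{cases}
\end{equation}
and the weight $W'_t=1+A_tQ_t$.

\begin{theorem}\label{thm:switch}
Let Assumption~\ref{as:rand} hold. Given $\omega$, the variable $(Q_t-a_t^\D)/2$ is distributed as a sum of $N_t$ independent fair signs. For an outcome $O$ at stage $t$,
\[
E[O\,W'_t\mid\omega]=O(a^\D),\qquad E[(W_t')^2\mid\omega]=4N_t+2,\qquad |W'_t|\le2N_t+2 .
\]
If every $\D\in\Pi$ has $N_T\le N$ almost surely, Theorem~\ref{thm:upper} holds for these weights with $\kappa_Y$ and $\kappa_R$ replaced by $4N+2$. For a responsive regimen and $1\le N<T$, the minimax mean squared error over laws with $N_T\le N$ lies between
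\[
\frac{N+1}{(\sqrt n+\sqrt{N+1})^2}\qquad\text{and}\qquad\frac{4N+2}{n+4N+2}.
\]
\end{theorem}

Thus the horizon-free risk control sought by \citet{liu2024} is available when the number of switches is bounded. The horizon then enters Theorem~\ref{thm:upper} only through $\Lambda$.

Our last result shows that positivity cannot replace equal randomization.

\begin{theorem}\label{thm:unequal}
Modify Assumption~\ref{as:rand} so that $P(A_t=1)=(1+\delta)/2$ for a fixed $\delta\in(0,1)$. For every responsive regimen and all integers $0\le k<T$ and $l\ge1$,
\[
\left(\frac{\delta}{1+\delta}\right)^{k}\left\{1+\sqrt{n\Big/\binom{T}{k+1}}\right\}^{-1}
\le\sqrt{\mathcal M_n(\D)}\le
C_\delta\left\{\delta^{l/2}+\sqrt{\frac{(4T)^l}{n}}\right\}.
\]
Consequently, for small $\epsilon$ and $T\ge\log^2(1/\epsilon)$, the least $n$ with $\mathcal M_n(\D)\le\epsilon^2$ is $T^{\Theta(\log(1/\epsilon))}$. All constants depend only on $\delta$.
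\end{theorem}

With a $1{:}1$ allocation, $(T+1)/\epsilon^2$ patients suffice. With a $2{:}1$ allocation, no estimator has a sample size polynomial in $T$ and $1/\epsilon$.

\section{Discussion}

The rooted count turns qualitative knowledge about how long treatment effects last into a sharp sample size. It can be computed before a trial begins. It also shows the statistical price of letting a rule use an additional tailoring variable.

The results have several limits. The linear law requires acute tailoring variables, which is stronger than an acute risk; Theorem~\ref{thm:exact} shows that some strengthening is unavoidable. The guarantees are relative to a chosen class $\Pi$, and we give no efficient way to search a large class. The optimality is minimax, so outcome models may still reduce the variance at a particular law. We have not studied numerical performance. Finally, for unequal allocation we have determined the horizon dependence only for the one-step pattern. General patterns under unequal or response-adaptive allocation remain open.

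\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:id}}

Condition on $\omega$. The product $\prod_{t=1}^T(1+S_t)$ equals $K^T$ if $(A_1,\dots,A_T)=a^\D$, and is zero otherwise. Hence
\[
O(a^\D)=\sum_{I\subseteq\{1,\dots,T\}}E\Big[O\prod_{j\in I}S_j\ \Big|\ \omega\Big].
\]
Suppose $I$ is not rooted. Then some $i\in I$ lies neither in $\pa(O)$ nor in $\pa(j)$ for any $j\in I$. As a function of the treatments, $O\prod_{j\in I\setminus\{i\}}S_j$ does not depend on $A_i$, and neither does $Z_i$. Averaging over $A_i$ with the other treatments fixed replaces $S_i$ by zero. Only the rooted sets remain, which proves the first identity.

Given $\omega$ and $A_1,\dots,A_{t-1}$, the score $S_t$ equals $K-1$ with probability $1/K$ and $-1$ otherwise. The scores are therefore independent given $\omega$, with mean zero and variance $K-1$. Products over distinct sets are orthogonal, which gives the second identity. The bound on $|W_O|$ follows from $|S_t|\le K-1$. \qed

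\subsection{Proof of Theorem~\ref{thm:exact}}

Identify $\mathcal A$ with the cyclic group $\mathbb Z_K$. The main step is to construct a family of laws that obeys the pattern of effects and whose score at zero is proportional to $O\,W_O$.

\begin{lemma}\label{lem:family}
Let each $Z_t$ take values in $\mathbb Z_K$, and let $\D_t(z)=z$. Write $W(a,z)$ for the weight \eqref{eq:weight} at treatments $a$ and tailoring values $z$. For each $\theta\in[-1,1]$ there is a law satisfying Assumption~\ref{as:excl}, with $O\in\{-1,1\}$, such that $E\,O(a^\D)=\theta$ and, for every fixed $a$,
\begin{equation}\label{eq:family}
P\{Z(a)=z,\ O(a)=o\}=\frac{1}{2K^T}\left\{1+\theta\,o\,\frac{W(a,z)}{\kappa}\right\}.
\end{equation}
\end{lemma}

\begin{proof}
Put $h(x)=(K\I\{x=0\}-1)/(K-1)$. Then $|h|\le1$, $h(0)=1$, and $h$ is the average of the $K-1$ nontrivial characters of $\mathbb Z_K$.

\emph{Step 1. Construction for one rooted set.} Fix a rooted set $I$. Give each $i\in I$ a successor $c(i)$. If $i\in\pa(O)$, let $c(i)=*$. Otherwise let $c(i)$ be some $j\in I$ with $i\in\pa(j)$. Such a $j$ is larger than $i$, so this defines a tree on $I\cup\{*\}$ with root $*$.

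Draw independent uniform elements $B_1,\dots,B_T$ of $\mathbb Z_K$ and independent uniform permutations $(\pi_i)_{i\in I}$ of $\mathbb Z_K$. Set
\[
Z_j(a)=B_j+\sum_{i\in I:\,c(i)=j}\pi_i(a_i).
\]
These variables determine $a^\D$. Draw $U$ independently and uniformly from $[-1,1]$. Let $O(a)=1$ if
\[
U\le\theta\prod_{i\in I:\,c(i)=*}h(a_i-a_i^\D),
\]
and $O(a)=-1$ otherwise. The right side is the mean of $O(a)$ given $(B,\pi)$. Assumption~\ref{as:excl} holds, because $a^\D$ is a function of $(B,\pi)$ alone. Also $E\,O(a^\D)=\theta$.

\emph{Step 2. The law under a fixed sequence $a$.} For fixed permutations, $Z(a)$ is a translate of $B$. It is therefore uniform and independent of the permutations. Condition on $Z(a)=z$ for the rest of this step. For $j\in I$, let $x_j=a_j-a_j^\D$. Since $a_j^\D=Z_j(a^\D)$,
\[
x_j=(a_j-z_j)+\sum_{i:\,c(i)=j}\Delta_i,\qquad \Delta_i=\pi_i(a_i)-\pi_i(a_i-x_i).
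\]
By induction, $x_j$ depends only on the permutations strictly below $j$ in the tree. Hence $\pi_i$ is independent of $x_i$. The pairs $(x_i,\Delta_i)$ with a common successor are independent, because they involve disjoint subtrees.

If $x_i=0$, then $\Delta_i=0$. Given any other value of $x_i$, the variable $\Delta_i$ is uniform on the nonzero elements. Thus $E\chi(\Delta_i)=Eh(x_i)$ for every nontrivial character $\chi$. Averaging $E\chi(x_j)$ over these characters gives
\[
Eh(x_j)=h(a_j-z_j)\prod_{i:\,c(i)=j}Eh(x_i).
\]
Applying this from the leaves to the root yields
\[
E[O(a)\mid Z(a)=z]=\theta\prod_{i\in I}h(a_i-z_i)=\theta\,(K-1)^{-|I|}\prod_{i\in I}S_i .
\]

\emph{Step 3. Mixing.} Let each patient have an unobserved rooted set $I$, drawn with probability $(K-1)^{|I|}/\kappa$. Since $Z(a)$ is uniform for every $I$, the conditional mean of $O(a)$ becomes $\theta W(a,z)/\kappa$. This is \eqref{eq:family}.
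\end{proof}

The next lemma is an instance of the weighted van Trees inequality \citep{gill1995}. We include its short proof.

\begin{lemma}\label{lem:info}
For $\theta\in[-1,1]$, let $P_\theta$ have density $1+\theta\xi$ with respect to $P_0$. Suppose $|\xi|\le1$ and $\xi$ is symmetric about zero under $P_0$.
\begin{enumerate}
\item[(i)] If $m>0$ and $nE_0\xi^2\le m$, every estimator based on $n$ observations has $\sup_\theta E_\theta(\widehat\theta-\theta)^2\ge(1+\sqrt m)^{-2}$.
\item[(ii)] For $|\theta'|<1$, $\mathrm{KL}(P_\theta,P_{\theta'})\le(\theta-\theta')^2E_0\xi^2/(1-\theta'^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry, the Fisher information at $|\theta|<1$ is
\[
J(\theta)=E_0\frac{\xi^2}{1+\theta\xi}=E_0\frac{\xi^2}{1-\theta^2\xi^2}\le\frac{E_0\xi^2}{1-\theta^2}.
\]
Part (ii) follows from $\mathrm{KL}\le\chi^2=(\theta-\theta')^2J(\theta')$.

For (i), we may assume $|\widehat\theta|\le1$. Give $\theta$ the prior density proportional to $(1-\theta^2)^{b-1}$, where $2b=\sqrt m$. Then $E\theta^2=1/(2b+1)$. Let $q$ be the joint density of $\theta$ and the sample, and put
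\[
\Gamma=\frac{\partial_\theta\{(1-\theta^2)q\}}{q}=-2b\theta+(1-\theta^2)\sum_{i=1}^n\frac{\xi_i}{1+\theta\xi_i}.
\]
The function $(1-\theta^2)q$ vanishes at $\theta=\pm1$. Integration by parts gives $E[(\widehat\theta-\theta)\Gamma]=E(1-\theta^2)=2b/(2b+1)$. The summands in $\Gamma$ are centered and independent given $\theta$, so $E\Gamma^2\le(4b^2+2bm)/(2b+1)$. By the Cauchy--Schwarz inequality,
\[
E(\widehat\theta-\theta)^2\ge\frac{2b}{(2b+1)(2b+m)}=\frac1{(1+\sqrt m)^2}.\qedhere
\]
\end{proof}

\noindent\textbf{Completing the proof.} Put $c=n/(n+\kappa)$. By Theorem~\ref{thm:id}, the proposed estimator has mean squared error at most $c^2\kappa/n+(1-c)^2=\kappa/(n+\kappa)$.

For the lower bounds, let $\D$ be responsive. At each stage, select one tailoring value for each recommended treatment, and label the value by that treatment. On these values $\D_t(z)=z$, so Lemma~\ref{lem:family} applies. Make all other recorded variables constant.

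Under any sequential randomization, the probability of observing $(a,z,o)$ is \eqref{eq:family} multiplied by $\prod_tp_t(a_t\mid h_t)$. The observed law therefore has density $1+\theta\xi$ with respect to its value $P_0$ at $\theta=0$, where $\xi=OW/\kappa$. Under $P_0$, the outcome $O$ is a fair sign independent of $(A,Z)$. Hence $\xi$ is symmetric, and $|\xi|\le1$. With equal randomization, $E_0\xi^2=1/\kappa$. Lemma~\ref{lem:info}(i) with $m=n/\kappa$ proves (a).

For (b), consider the regimens $\D^s_t(z)=z+s_t$, with $s\in\mathbb Z_K^T$. Relabeling the tailoring values in Lemma~\ref{lem:family} gives a family for $\D^s$ with $\xi=OW(A,Z+s)/\kappa$ and the same $P_0$. For every $(a,z)$, the average of $W(a,z+s)^2$ over $s$ is $\kappa$, by the orthogonality in the proof of Theorem~\ref{thm:id}. Thus $E_0\xi^2\le1/\kappa$ for some $s$, and Lemma~\ref{lem:info}(i) applies to that regimen. \qed

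\subsection{Proof of Theorem~\ref{thm:upper}}

\emph{Step 1. Uniform deviations.} Let $\mathcal F$ be a countable class with $|f|\le\kappa$ and $Ef^2\le\kappa$. Suppose it produces at most $\mathcal N$ vectors on any sample. Put $\rho=\kappa\Lambda/n$ and $\mathfrak R=E\sup_f|n^{-1}\sum_i\sigma_if_i|$, where $f_i$ is the value at patient $i$ and the $\sigma_i$ are independent fair signs.

The maximal inequality for finitely many sub-Gaussian variables and Jensen's inequality give $\mathfrak R^2\le(2\Lambda/n)E\sup_f\Pn f^2$. Symmetrization and contraction give $E\sup_f\Pn f^2\le\kappa+8\kappa\mathfrak R$. Hence $\mathfrak R\le\sqrt{2\rho}+16\rho$.

For such a class, Theorem~2.1 of \citet{bartlett2005} implies that, with probability at least $1-2e^{-x}$,
\[
\sup_f|\Pn f-Ef|\le4\mathfrak R+\sqrt{\frac{2\kappa x}{n}}+\frac{8\kappa x}{3n}.
\]
Take $x=\log\{2(T+1)/\alpha\}\le\Lambda$. The right side is at most $5\sqrt{2\rho}+67\rho$. This is at most $15\sqrt\rho$ whenever $15\sqrt\rho\le1$.

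By Theorem~\ref{thm:id}, the bound applies to each class $\{R_tW_{R_t}(\D):\D\in\Pi\}$ with $\kappa=\kappa_R$. By Minkowski's inequality and $\sum_tM_t\le1$, it applies to $\{\sum_tY_tW_{Y_t}(\D):\D\in\Pi\}$ with $\kappa=\kappa_Y$. With probability at least $1-\alpha$, all mixtures therefore satisfy $|\widehat r_t-r_t|\le\epsilon_R$ for every $t$. If $\epsilon_Y\le1$, they also satisfy $|\widehat\V-\V|\le\epsilon_Y$. We work on this event.

\emph{Step 2. Feasibility and regret.} Every mixture accepted by the algorithm satisfies the true constraints. Let $\mu$ be feasible for \eqref{eq:target}, and put
\[
\mu'=(1-2\epsilon_R/\gamma)\mu+(2\epsilon_R/\gamma)\mu_0 .
\]
Then $r_t(\mu')\le\tau_t-2\epsilon_R$, so $\mu'$ is accepted. Since $|\V|\le1$, we have $\V(\mu')\ge\V(\mu)-4\epsilon_R/\gamma$. If $\epsilon_Y\le1$, the choice of $\widehat\mu$ gives $\V(\widehat\mu)\ge\V(\mu')-3\epsilon_Y$. If $\epsilon_Y>1$, that inequality is trivial. Taking the supremum over $\mu$ completes the proof. \qed

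\subsection{Proof of Theorem~\ref{thm:lower}}

We use Assouad's method, with Lemma~\ref{lem:family} inside each of $2d$ strata.

\emph{Step 1. One stratum.} Apply Lemma~\ref{lem:family} to an outcome at stage $t$ with count $\kappa$, and call the resulting outcome $O_\theta$. Make later tailoring variables constant. Any regimen $\pi$ can be viewed as a sequential randomization. By \eqref{eq:family}, the mean of $O_\theta$ under $\pi$ is $\theta u(\pi)$. Here $u(\pi)\in[-1,1]$ is the mean of $W/\kappa$ under $\pi$, and it does not depend on $\theta$. The regimen $\D$ of the lemma has $u(\D)=1$.

Fix $i\in\pa(O)$, and let $\kappa_i$ be the part of $\kappa$ contributed by sets that contain $i$. Adding $i$ to a rooted set keeps it rooted, so $\kappa_i\ge(K-1)(\kappa-\kappa_i)$. Consider the regimen that gives $Z_i+1$ at stage $i$ and follows $\D$ elsewhere. It has
\[
u=\{\kappa-\kappa_i-\kappa_i/(K-1)\}/\kappa\le0 .
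\]
Using an independent baseline variable to choose between this regimen and $\D$, we obtain a regimen $\D^0$ with $u(\D^0)=0$.

\emph{Step 2. Many strata.} Add to each tailoring variable a baseline label $(j,s)$ that is uniform on $\{1,\dots,d\}\times\{-1,1\}$. For $\sigma\in\{-1,1\}^d$, let $\D^\sigma$ use $\D$ when $s=\sigma_j$ and $\D^0$ otherwise. Let $\Pi$ consist of these regimens and $\D^0$. Set every $\tau_t=\gamma$. In the laws $P_\sigma$ below, unspecified outcomes are zero and $\D^0$ has all risks equal to zero. The margin condition therefore holds.

Let $u_{j,s}$ be the value of $u$ for $\widehat\pi$ in stratum $(j,s)$, and put
\[
\bar u=\frac1{2d}\sum_{j,s}u_{j,s},\qquad
v=\frac1d\sum_{j=1}^d\sigma_j\frac{u_{j,1}-u_{j,-1}}2 .
\]
Suppose that changing one coordinate of $\sigma$ changes the law of the sample by at most $1/4$ in total variation. Since $|u_{j,1}-u_{j,-1}|/2\le1$, a uniformly drawn $\sigma$ then gives
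\begin{equation}\label{eq:assouad}
Ev\le1/4 .
\end{equation}

\emph{Step 3. The reward term.} Choose $t$ with $\kappa(Y_t)=\kappa_Y$. Under $P_\sigma$, let $Y_t=O_\theta$ in stratum $(j,s)$, where
\[
\theta=\epsilon s\sigma_j,\qquad \epsilon=\tfrac17\min\{1,\sqrt{\kappa_Yd/n}\}.
\]
By Lemma~\ref{lem:info}(ii), neighboring laws have divergence at most $16\epsilon^2/(3\kappa_Yd)$ per patient. Pinsker's inequality bounds the total variation by $\sqrt{8/147}<1/4$. We have $\V^*\ge\V(\D^\sigma)=\epsilon/2$ and $\V(\widehat\pi)=\epsilon v$. By \eqref{eq:assouad},
\[
EL\ge\epsilon/4=\tfrac1{28}\min\{1,\sqrt{\kappa_Yd/n}\}.
\]

\emph{Step 4. The risk term.} Now choose $t$ with $\kappa(R_t)=\kappa_R$, and build $O_\theta$ from $\pa(R_t)$. Put
\[
\epsilon=\tfrac15\min\{\gamma,\sqrt{\kappa_Rd/n}\},\qquad\theta_0=4\gamma+\epsilon,\qquad\theta=\theta_0-\epsilon s\sigma_j\in[0,1/2].
\]
An independent fair coin, hidden until the outcomes of stage $t$, decides whether $(Y_t,R_t)$ is $(O_1,0)$ or $(0,O_\theta)$. This respects the pattern because $\pa(R_t)\subseteq\pa(Y_t)$. Only the second branch depends on $\sigma$. Neighboring laws thus have divergence at most $8\epsilon^2/(3\kappa_Rd)$ per patient, and the total variation is at most $\sqrt{4/75}<1/4$.

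The regimen $\D^\sigma$ has value $1/4$ and risk $(\theta_0-\epsilon)/4=\gamma$, so $\V^*\ge1/4$. Also $\V(\widehat\pi)=\bar u/2$ and $r_t(\widehat\pi)=(\theta_0\bar u-\epsilon v)/2$. Since $\theta_0\ge\gamma$,
\[
L\ge\frac14-\V(\widehat\pi)+\frac{r_t(\widehat\pi)-\gamma}{\theta_0}=\frac{\epsilon}{\theta_0}\Big(\frac14-\frac v2\Big).
\]
By \eqref{eq:assouad} and $\theta_0\le5\gamma$,
\[
EL\ge\frac{\epsilon}{40\gamma}=\tfrac1{200}\min\{1,\gamma^{-1}\sqrt{\kappa_Rd/n}\}.
\]
The theorem follows by using whichever of Steps 3 and 4 gives the larger bound. \qed

\subsection{Proof of Theorem~\ref{thm:switch}}

Condition on $\omega$, and write $x_t=a_t^\D$. By the one-step pattern, $\D_{t+1}(Z_{t+1})=g_t(A_t)$ for a fixed map $g_t:\{-1,1\}\to\{-1,1\}$, and $x_{t+1}=g_t(x_t)$. Put $U_t=A_tg_t(A_t)$. Then \eqref{eq:reflect} reads $Q_{t+1}=U_t(Q_t+A_t)-A_t$. Checking the two cases $A_t=\pm x_t$ gives
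\[
Q_{t+1}-x_{t+1}=U_t(Q_t-x_t)+A_tx_t(x_{t+1}-x_t).
\]
Since $Q_1=x_1$, it follows that
\[
Q_t-x_t=-2\sum_{i<t:\ x_{i+1}\ne x_i}A_i\prod_{i<j<t}U_j .
\]
Each $U_j$ is a function of $A_j$. Revealing the treatments in reverse order shows that the signs $A_i\prod_{i<j<t}U_j$ are independent and fair. This proves the first claim.

Thus $Q_t$ has mean $x_t$ and second moment $1+4N_t$, and $|Q_t|\le1+2N_t$. It is independent of $A_t$. Writing $O=o(A_t)$, we obtain
\[
E[OW'_t\mid\omega]=\sum_{a=\pm1}o(a)\frac{1+ax_t}{2}=o(x_t),\qquad E[(W'_t)^2\mid\omega]=4N_t+2,
\]
and $|W'_t|\le2N_t+2$. The proof of Theorem~\ref{thm:upper} and the upper bound in Theorem~\ref{thm:exact} now apply with $\kappa=4N+2$.

For the lower bound, choose constant tailoring values that make $\D$ recommend $+1$ in the first $T-N$ stages. Apply Lemma~\ref{lem:family} to the one-step pattern on the last $N$ stages, whose count is $N+1$. There are at most $N$ switches, and Lemma~\ref{lem:info}(i) gives the bound. \qed

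\subsection{Proof of Theorem~\ref{thm:unequal}}

\emph{Step 1. Lower bound.} As before, we may take $Z_t\in\{-1,1\}$ and $\D_t(z)=z$. Write $Z_{T+1}=O$. Draw an unobserved set $J\subseteq\{1,\dots,T\}$ uniformly among sets of size $k+1$, and let $j=\min J$. Mark $j$. Mark each other element of $J$ independently with probability $1/(1+\delta)$, and let $M$ count these additional marks. Draw $B\in\{-1,1\}^{T+1}$ with density
\[
1+\theta(-1)^M\prod_{t=j}^TB_{t+1}
\]
relative to the uniform law. Set $Z_1=B_1$. Set $Z_{t+1}(a)=B_{t+1}$ if $t$ is marked, and $Z_{t+1}(a)=B_{t+1}a_t$ otherwise.

Under $\D$ the outcome is $\prod_{t=j'}^TB_{t+1}$, where $j'$ is the last marked stage. Given the marks, its mean is $\theta$ if $M=0$ and zero otherwise. Hence $\psi=\theta\{\delta/(1+\delta)\}^k$.

Put $U_t=A_tZ_{t+1}$. Then $B_{t+1}$ equals $U_tA_t$ at marked stages and $U_t$ elsewhere. Averaging over the marks and $J$ shows that the observed law has density $1+\theta\xi$ relative to $P_0$, where
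\[
\xi=\binom T{k+1}^{-1}\sum_JA_{\min J}\prod_{t=\min J}^TU_t\prod_{i\in J\setminus\{\min J\}}\frac{\delta-A_i}{1+\delta}.
\]
Under $P_0$, the $U_t$ are independent fair signs that are independent of the treatments. Terms with different minima are therefore orthogonal. Distinct terms with the same minimum are orthogonal because $EA_i=\delta$. Each term is bounded by one and contains the factor $U_T$. Thus $\xi$ is symmetric, $|\xi|\le1$, and $E_0\xi^2\le\binom T{k+1}^{-1}$. Lemma~\ref{lem:info}(i) gives the lower bound.

\emph{Step 2. Upper bound.} By randomized rounding, we may assume $O\in\{-1,1\}$; include the rounding variable in $\omega$. Given $\omega$, define $g_1,\dots,g_{T-1}$ as in the proof of Theorem~\ref{thm:switch}, and write $O=g_T(A_T)$. Put $U_t=A_tg_t(A_t)$ and $\zeta_t=(A_t-\delta)/(1-\delta^2)$. Then $E\zeta_t=0$, $E[A_t\zeta_t]=1$ and $E\zeta_t^2=\nu$, where $\nu=1/(1-\delta^2)$. Define observable polynomials in a complex variable $w$ by
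\[
q_1(w)=\D_1(Z_1),\qquad q_{t+1}(w)=U_t\big[q_t(w)+\zeta_t\{1+(w-\delta)q_t(w)\}\big].
\]

Let $\bar q_t=E[q_t\mid\omega]$. Each map $g_t$ has the form $g_t(a)=ba$ or $g_t(a)=b$, for a sign $b$. In the first case $\bar q_{t+1}=b\bar q_t$. In the second case $\bar q_{t+1}=b(1+w\bar q_t)$. By induction, $\bar q_{T+1}$ has coefficients in $\{-1,0,1\}$ and constant term $O(a^\D)$. The polynomial $\varphi=Eq_{T+1}$ therefore satisfies $\varphi(0)=\psi$, and $|\varphi(w)|\le1/(1-|w|)$ for $|w|<1$.

Let $\mathcal C$ be the circle $|w-\delta|=\delta/(2\sqrt T)$. On $\mathcal C$,
\[
E|q_{t+1}|^2=E|q_t|^2+\nu E|1+(w-\delta)q_t|^2\le\Big(1+\frac{\nu}{2T}\Big)E|q_t|^2+2\nu .
\]
Hence $E|q_{T+1}|^2\le e^{\nu/2}(1+2\nu T)$. Put $G(w)=\delta(1-\delta w)/(\delta-w)$, and estimate $\psi$ by the real number
\[
\widehat\psi=-\frac1{2\pi\mathrm i}\oint_{\mathcal C}\Pn q_{T+1}(w)\,G(w)^l\,\frac{dw}{w}.
\]
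On $\mathcal C$ we have $|G|\le2\sqrt T$ and $|w|\ge\delta/2$, so $(2\pi)^{-1}\oint_{\mathcal C}|dw/w|\le T^{-1/2}$. By Minkowski's inequality, the standard deviation of $\widehat\psi$ is at most $C_\delta\sqrt{(4T)^l/n}$.

We have $G(0)=1$, and $|G|=\delta$ on the unit circle. Choose $r\in(\delta,1)$, depending only on $\delta$, such that $|G|\le\sqrt\delta$ on $|w|=r$. The only possible poles of $\varphi(w)G(w)^l/w$ are $0$ and $\delta$. The residue theorem gives
\[
|\psi-E\widehat\psi|=\left|\frac1{2\pi\mathrm i}\oint_{|w|=r}\varphi(w)G(w)^l\frac{dw}w\right|\le\frac{\delta^{l/2}}{1-r}.
\]
This proves the upper bound.

\emph{Step 3. Sample size.} Taking $l$ to be a large multiple of $\log(1/\epsilon)$ shows that $T^{O(\log(1/\epsilon))}$ patients suffice. Conversely, take $k=\lfloor c\log(1/\epsilon)\rfloor$ with $c=c(\delta)>0$ small. For small $\epsilon$, we have $\{\delta/(1+\delta)\}^k>2\epsilon$ and $k+1\le\sqrt T$. The lower bound then forces $n>\binom T{k+1}\ge T^{(k+1)/2}$. \qed

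\end{document}
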